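# Distributional Monte-Carlo Planning with $O(1/n)$ Bayesian Simple Regret in Infinite Stochastic Trees with Independent Bounded-Density Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte-Carlo Tree Search (MCTS) in infinite-horizon discounted trees with stochastic rewards and transitions, where every trajectory starts at the root. We assume a known prior under which all reward and transition laws are independent and each mean reward has density at most $L$. Our planner backs up posterior value distributions, uses Thompson sampling with a vanishing share of forced moves, and divides its budget at the root in two stages. After $n$ trajectories its Bayesian simple regret is at most $C/n$. The constant depends only on the number of actions, the discount factor and $L$, and not on the number of successor states. For finitely supported rewards and smooth positive priors, we also determine the optimal asymptotic constants for simple regret and for value estimation. Finally, finitely many prior moments of the mean rewards are not enough. A planner limited to them cannot guarantee any polynomial rate uniformly over the number of successors.

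## 1 Introduction

MCTS chooses an action by simulating trajectories from the current state. Stochastic transitions spread these trajectories thin. With $B$ equally likely successors per action, a budget of $n$ trajectories leaves almost every state far below depth $\log_B n$ unvisited. The decisions at these states still affect the root value, by an amount that can greatly exceed the Monte-Carlo error $n^{-1/2}$.

Dam, Driss and Maillard (7) proposed to handle stochastic environments by storing value distributions in the tree and exploring by Dirichlet Thompson sampling. They announced a simple regret of $O(1/n)$ for their algorithms CATS and PATS. Their proposal raises two questions. Can a planner reach this rate against the true infinite-horizon optimum, however many outcomes an action has? Does it need distributional information to do so? We answer both for known, independent priors with bounded mean-reward densities.

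**Related work** The bound in (7) concerns the bias of the root estimate at a fixed depth. Its proof replaces $\log n/n$ by $1/n$, and we do not use it. With polynomial bonuses, a value error of $O(n^{-1/2})$ at fixed depth is known for scalar backups (8; 17) and for successors of CATS and PATS (19). For an infinite horizon, worst-case rates deteriorate as the discount factor approaches one (6). Sparse sampling (14) and TrailBlazer (13) can avoid a dependence on the number of successors, but they restart the simulator at internal states.

Backing up posterior value distributions is an idea of Baum and Smith (3) and of Tesauro et al. (18), who proved consistency. Bai et al. (2) used Thompson sampling in MCTS. Greshler et al. (12) combined the two, and our search adds forced moves and chance nodes to their scheme. Their Bayesian bound is for finite deterministic trees. It gives an average regret of order $n^{-1/2}$, with a factor that grows as the square root of the tree size.

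The closest result is due to Komiyama et al. (15). For Bernoulli bandits they proved a Bayesian simple regret of order $1/n$, using a two-stage design that we adapt at the root. Their upper and lower bounds differ by a factor of $4.8$, and they conjecture that the upper bound is tight. The local optimality of Neyman allocation between two arms is studied in (1).

**Outline and contribution** Section 2 states the model and Section 3 the algorithms. Section 4 contains three contributions.

(i) For known independent priors with bounded mean-reward densities, we bound the Bayesian mean squared error and simple regret by $C/n$. The bounds hold for all $n$ and every discount factor below one, uniformly in the number of successors (Theorems 1 and 2).

(ii) When, in addition, rewards have finite support and the priors are smooth and positive, we find both optimal asymptotic constants (Theorem 3). They are determined by the spread of the optimal return distribution.

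(iii) A planner that knows only finitely many prior moments of the mean rewards cannot match (i) when the number of successors is large (Theorem 4).

## 2 Setting

We consider a Markov decision process whose states form an infinite tree with root $s_0$. Each state has $K\ge2$ actions. An *edge* $e=(s,a)$ has finitely many successors, whose number need not be bounded over the tree. Playing $e$ returns a reward with law $\nu_e$ on $[0,1]$ and, independently, a successor with law $p_e$.

Let $r_e$ be the mean of $\nu_e$, let $\theta_e=(\nu_e,p_e)$, and let $\theta=(\theta_e)_e$. The discount factor is $\gamma\in(0,1)$, and $v=1/(1-\gamma)$. The optimal values satisfy
$$Q^\star(e)=r_e+\gamma\sum_{s'}p_e(s')V^\star(s'),\qquad V^\star(s)=\max_aQ^\star(s,a).$$
A *node* is a state or an edge, and $V^\star(e)$ means $Q^\star(e)$. The policy $\pi^\star$ is optimal at every state.

**Assumption 1.** *The prior of $\theta$ is known. Under it, all the $\nu_e$ and $p_e$ are mutually independent, and each $r_e$ has a density bounded by $L$.*

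The priors may differ between edges, and those of the transitions are arbitrary. The next assumption is needed only for the matching lower bounds.

**Assumption 2.** *Each $\nu_e$ is supported on a known finite set. Each $\nu_e$ and each $p_e$ has a smooth positive prior density on its open simplex.*

Both assumptions hold for a flat Dirichlet prior on a fixed set of at least two reward atoms, together with any Dirichlet priors on the transitions.

**Simple Regret** A planner generates at most $n$ trajectories from $s_0$. It may use $n$ and all earlier observations to choose actions and to end trajectories. It returns an action $\widehat a_n$ or a value estimate $\widehat V_n$. We measure these by
$$R_n=\mathbb E\big[V^\star(s_0)-Q^\star(s_0,\widehat a_n)\big]\qquad\text{and}\qquad \mathbb E\big(\widehat V_n-V^\star(s_0)\big)^2 .$$
Expectations and the norms $\|\cdot\|_q$ include the draw of $\theta$.

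**Return distribution** Let $\sigma(x)$ be the standard deviation, given $\theta$, of the discounted return from node $x$ under optimal play. For a root action $a$, write $Q_a=Q^\star(s_0,a)$ and $\sigma_a=\sigma(s_0,a)$. The $Q_a$ are independent, with densities $f_a\le L$ and distribution functions $F_a$. For $Y$ determined by the subtrees of $a$ and $b$, define
$$\mu^{ab}_t[Y]=\int\mathbb E[Y\mid Q_a=x+t,\ Q_b=x]\,f_a(x+t)f_b(x)\prod_{c\ne a,b}F_c(x)\,dx,$$
$$\Lambda=\frac12\sum_{a<b}\mu_0^{ab}\big[(\sigma_a+\sigma_b)^2\big].$$
The measure $\mu_0^{ab}$ describes ties for the best action. Since $\sum_{a<b}\mu_0^{ab}[1]\le KL/2$ and $\sigma_a\le v/2$, we have $\Lambda\le KLv^2/4$.

## 3 Posterior Backups and Thompson Sampling in Tree Search

### 3.1 Value Backup

Each observation concerns a single edge. Under any planner, the $\theta_e$ therefore remain independent given the data, each updated by its own outcomes. The posterior laws $\mathcal Q(e)$ and $\mathcal V(s)$ of the optimal values satisfy
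$$\mathcal Q(e)\overset D=r_e+\gamma\sum_{s'}p_e(s')\mathcal V(s'),\qquad\mathcal V(s)\overset D=\max_a\mathcal Q(s,a).\tag{1}$$
Here $\theta_e$ and the child values are drawn independently from their posteriors. Unvisited nodes carry their prior laws, which we take as given. The estimate $\widehat V_n(x)$ is the mean of the law stored at $x$. These laws describe uncertainty about the optimal value, whereas CATS and PATS store histograms of backed-up samples.

### 3.2 Action Selection

Put $u(0)=0$ and $u(t)=\lfloor t/(1+\log t)\rfloor$. The $t$-th visit to a state is *forced* if $u(t)>u(t-1)$. Forced visits cycle through the actions, and all other visits use Thompson sampling. After $t$ visits, every action has been played at least
$$\frac{t}{K(1+\log t)}-1\tag{2}$$
times. We call the method Bayesian Thompson Search (BATS). It can be started at any node.

**Algorithm 1 BATS**

```
SimulateV(s)                        // t-th call at s
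  if u(t) > u(t-1):  a = 1 + (u(t) mod K)
  else: draw one value from each Q(s,a); let a have the largest
  SimulateQ(s,a); update V(s) by (1)

SimulateQ(e)
  play e; observe (r,s'); update the posterior of θ_e
  if e had been played before:  SimulateV(s')
  update Q(e) by (1)
```

To recommend an action we add a rule at the root. It has a parameter $\kappa\in(0,1/2]$ and uses the shares
$$\lambda(y,z)=(1-\kappa)\frac{y+\kappa}{y+z+2\kappa}.$$

**Algorithm 2 Top-two BATS**

1. Run BATS for $m_0=\lfloor\kappa n/K\rfloor$ trajectories from each root edge $c$. Let $\widehat\sigma_c$ be the empirical standard deviation of their discounted returns, or zero if $m_0=0$.
2. Let $a,b$ have the two largest posterior means. Continue their searches for $\lfloor n\lambda(\widehat\sigma_a,\widehat\sigma_b)\rfloor$ and $\lfloor n\lambda(\widehat\sigma_b,\widehat\sigma_a)\rfloor$ trajectories, respectively.
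3. Recommend the action with the largest posterior mean.

**Remark 1.** By (2), visit counts shrink at least by the factor $1-1/(K(1+\log n))$ per level. Every trajectory thus has $O(K\log^2n)$ steps.

## 4 Theoretical analysis

We first bound the value error in terms of visit counts, and then control the counts along the optimal policy. The results on simple regret follow from these bounds. Proofs are in the appendix.

### 4.1 Value estimation

Run BATS for $n$ trajectories from a node $x$. The first edges played have depth $0$. If $x$ is an edge, every policy starts by playing it.

Let $P(e)$ be the product of the transition probabilities on the path to $e$, and let $T_n(e)$ be the number of plays of $e$. The ratio
$$\rho_e=\frac{nP(e)}{1+T_n(e)}$$
measures how much $e$ is undersampled. A *probe* is an additional trajectory with uniformly random actions, independent of the search given $\theta$. For a family $Y=(Y_e)$, let $\langle Y\rangle_{h,q}$ be the $L^q$ norm of $Y$ at the probe's edge of depth $h$. We write $e\in\pi$ if all actions on the path to $e$, including its own, agree with $\pi$. The indicator of this event is $\mathbf 1_\pi$.

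For $H\le\infty$, let $V^H$ and $\pi^H$ be the optimal value and an everywhere optimal policy when rewards at depth $H$ or more are set to zero.

**Lemma 1.** *Under Assumption 1, for $q\ge1$ there is $C=C(K,\gamma,q)$ such that*
$$\big\|V^H(x)-\mathbb E[V^H(x)\mid\text{data}]\big\|_{2q}^2\le\frac Cn\sum_{h<H}\gamma^{2h}K^{h/q}\big(1+\langle\rho\mathbf 1_{\pi^H}\rangle_{h,4q}\big)^2 .$$

The number of successors does not appear. The reason is that posterior errors in different subtrees are centered and independent, so they average out at chance nodes.

**Lemma 2.** *Under Assumption 1, for $q\ge1$ and $\varepsilon\in(0,1/4]$ there is $C=C(K,\gamma,L,q,\varepsilon)$ such that, for all $n$ and $h$,*
$$\langle\rho\mathbf 1_{\pi^\star}\rangle_{h,q}\le C(h+1)(1-\varepsilon)^{-3h}.$$

Uniform exploration would lose a factor $K$ per level. BATS loses a factor arbitrarily close to one, which any discount absorbs.

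**Theorem 1. (Value estimation)** *Under Assumption 1, for $q\ge2$ there is $C=C(K,\gamma,L,q)$ such that BATS, started at any node $x$, satisfies*
$$\|\widehat V_n(x)-V^\star(x)\|_q\le Cn^{-1/2}\qquad\text{for all }n\ge1.$$
*Moreover,*
$$\limsup_{n\to\infty}\,n\,\mathbb E\big(\widehat V_n(x)-V^\star(x)\big)^2\le\mathbb E\,\sigma(x)^2 .$$

Asymptotically, BATS is thus at least as accurate as an oracle that knows $\pi^\star$ and averages $n$ of its returns.

### 4.2 Simple regret

**Theorem 2. (Simple regret of Top-two BATS)** *Under Assumption 1 there is $C=C(K,\gamma,L)$ such that*
$$R_n\le\frac C{\kappa n}\quad\text{for all }n\ge1,\qquad\limsup_{n\to\infty}nR_n\le\Lambda+C\kappa .$$

**Remark 2.** The finite-$n$ bounds of both theorems also hold for a categorical representation (4). It suffices to round each stored law to $N+1$ equally spaced atoms of $[0,v]$, with $N\ge\sqrt n$. See Appendix D.

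### 4.3 Lower bounds

**Theorem 3. (Optimal constants)** *Under Assumptions 1 and 2, every sequence of planners satisfies*
$$\liminf_{n\to\infty}nR_n\ge\Lambda,\qquad\liminf_{n\to\infty}n\,\mathbb E\big(\widehat V_n-V^\star(s_0)\big)^2\ge\mathbb E\,\sigma(s_0)^2 .$$
*Hence the optimal simple regret is $(\Lambda+o(1))/n$, and the optimal mean squared error is $(\mathbb E\sigma(s_0)^2+o(1))/n$.*

**Remark 3.** The proof of the lower bound also applies to bandits, where $\gamma=0$. For independent Bernoulli arms with smooth, positive, bounded prior densities, $\Lambda$ equals the upper-bound constant of (15). This confirms their conjecture for such priors.

**Theorem 4. (Moments do not suffice)** *Fix $\gamma$ and integers $B\ge2$, $k\ge1$, and put $\alpha=\log(1/\gamma)/\log B$. Consider the tree with $K=2$, Bernoulli rewards, and $B$ equally likely successors per edge. There is $c>0$ such that, for every large $n$, there are two priors with the following properties.*

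*(i) Both satisfy Assumption 1 with $L=8/(1-\gamma)$.*

*(ii) Every $r_e$ has the same first $k$ moments under both.*

*(iii) Every planner that is not told which prior holds has $R_n\ge c\,n^{-2\alpha(1+1/k)}$ under one of them.*

The exponent is below one when $B>\gamma^{-4}$, and it tends to zero as $B$ grows. The theorem covers every prior-free planner, including UCT, CATS and PATS with rollout evaluation. Given the correct prior, Top-two BATS has regret $O(1/n)$ in both cases, uniformly in $B$.

## 5 Conclusion

Under known independent priors with bounded mean-reward densities, infinite depth and stochastic branching do not change the rate of Monte-Carlo planning. Posterior backups attain the $1/n$ Bayesian simple regret known for bandits. For finitely supported rewards and smooth positive priors, they come arbitrarily close to the optimal constant. Finitely many prior moments of the mean rewards do not support the same guarantee.

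## References

[1] K. Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.

[2] A. Bai, F. Wu, and X. Chen. Bayesian mixture modelling and inference based Thompson sampling in Monte-Carlo tree search. *NeurIPS*, 2013.

[3] E. B. Baum and W. D. Smith. A Bayesian approach to relevance in game playing. *Artificial Intelligence*, 97, 1997.

[4] M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[5] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33, 2005.

[6] S. Bubeck and R. Munos. Open loop optimistic planning. *COLT*, 2010.

[7] T. Dam, B. Driss, and O.-A. Maillard. Distributional Monte-Carlo planning with Thompson sampling in stochastic environments. *ICML Workshop on Foundations of Reinforcement Learning and Control*, 2024.

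[8] T. Dam, O.-A. Maillard, and E. Kaufmann. Power mean estimation in stochastic Monte-Carlo tree search. *UAI*, 2024.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] N. Greshler, D. Ben Eli, C. Rabinovitz, G. Guetta, L. Gispan, G. Zohar, and A. Tamar. A Bayesian approach to online planning. *ICML*, 2024.

[13] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[14] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[15] J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

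[16] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[17] D. Shah, Q. Xie, and Z. Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*, 70, 2022.

[18] G. Tesauro, V. T. Rajan, and R. Segal. Bayesian inference in Monte-Carlo tree search. *UAI*, 2010.

[19] Q. Trinh, T. Nguyen, N. Nguyen, and T. Dam. Beyond expected values: Risk-sensitive planning with distributional Monte-Carlo tree search. arXiv:2610.23565, 2026.

## A Outline and Notations

Appendix B contains supporting lemmas. Appendices C and D prove the upper bounds, Appendix E proves the lower bounds, and Appendix F lists limitations. Constants $C$ depend only on $K,\gamma,L$ and the parameters of the statement being proved. We put $\ell_n=1+\log n$ and write $\Phi$ for the standard normal distribution function.

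**Local time** Attach to each edge an infinite sequence of outcomes, independent given $\theta$. Attach to each state independent uniform variables, from which its Thompson draws are obtained by inversion. The search below a node, indexed by the number of visits to that node, is then defined for all times. It is BATS started at that node, and it depends only on the variables attached to the subtree.

**Probe inequality** For a deterministic policy $\pi$, possibly depending on $\theta$, the weights $P(e)$ of its edges at depth $h$ sum to one. Jensen's inequality gives, for $Y\ge0$,
$$\Big\|\sum_{e\in\pi,\ \text{depth }h}P(e)Y_e\Big\|_q\le\Big(\sum_{\text{depth }h}\mathbb E\big[P(e)Y_e^q\mathbf 1_\pi(e)\big]\Big)^{1/q}\le K^{(h+1)/q}\langle Y\mathbf 1_\pi\rangle_{h,q}.\tag{3}$$
The same holds for sums over states.

**Bellman residuals** For an outcome $(r,s')$ of $e$, let $\zeta_e=r+\gamma V^\star(s')-Q^\star(e)$. The optimal return minus its mean is the martingale sum $\sum_h\gamma^h\zeta_{e_h}$. Writing $h$ for the depth of $e$, it follows that
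$$\sigma_H^2:=\sum_{e\in\pi^\star,\ h<H}\gamma^{2h}P(e)\operatorname{Var}(\zeta_e\mid\theta)\ \uparrow\ \sigma^2,\qquad\sigma^2-\sigma_H^2\le v^2\gamma^{2H}.\tag{4}$$

## B Supporting Lemmas

The first lemma is a variant of the moment inequalities of Boucheron et al. (5).

**Lemma 3.** *Let $f$ be a bounded function of countably many independent variables. Let $f^{(i)}$ be its value after the $i$-th variable is replaced by an independent copy, and let $S=\sum_i(f-f^{(i)})_+^2$. For $q\ge2$,*
$$\|f-\mathbb Ef\|_q\le4q\|\sqrt S\|_q .$$

*Proof.* Let $m$ be a median of $f$, and let $g$ be $(f-m)_+^{q/2}$ or $(m-f)_+^{q/2}$. Since $\mathbb P(g>0)\le1/2$, we have $\mathbb Eg^2\le2\operatorname{Var}g$. The Efron–Stein inequality (9), exchangeability and the mean value theorem give
$$\operatorname{Var}g\le\sum_i\mathbb E\big[(g-g^{(i)})^2\mathbf 1\{f>f^{(i)}\}\big]\le\frac{q^2}4\,\mathbb E\big[(|f-m|+\sqrt S)^{q-2}S\big].$$
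Put $y=\|f-m\|_q$ and $z=\|\sqrt S\|_q$. Adding the two choices of $g$ and applying Hölder's inequality yields $y^q\le q^2(y+z)^{q-2}z^2$. If $y\ge qz$, then $(y+z)^{q-2}\le3y^{q-2}$. So $y\le2qz$ in all cases. Finally, $\|f-\mathbb Ef\|_q\le2y$. □

**Lemma 4.** *Let $q\ge1$ and $\varepsilon\in(0,1/2]$. For each state $s$, let $w_s\in(0,1]$ and $X_s\ge0$ be functions of the variables in its subtree, with $\|X_s\|_{2q}\le M$. Call $e$ covered if, at each state $s$ on its path and for all $t\le n$, the action on that path is played at least $w_st-X_s$ times in the first $t$ visits. Let $W_e$ be the product of the $w_s$ along the path. Then*
$$\langle\rho\mathbf 1_{\rm covered}\rangle_{h,q}\le C(h+1)(1-\varepsilon)^{-h}\langle1/W\rangle_{h,2q},$$
*where $C$ depends only on $q,\varepsilon,M$.*

*Proof.* Consider a successor of probability $p$. Let $N(m)$ be its number of visits after $m$ plays of the parent edge. Given $\theta$, it is a sum of $m-1$ Bernoulli variables.

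Since $1-\exp(-\varepsilon)\ge\varepsilon(1-\varepsilon)$, the process $\exp\{\varepsilon[(1-\varepsilon)p(m-1)-N(m)]\}$, $m\ge1$, is a supermartingale. By the maximal inequality, the deficit $X'=\sup_{m\ge0}[(1-\varepsilon)pm-N(m)]$ satisfies
$$\mathbb P(X'>1+z\mid\theta)\le\exp(-\varepsilon z).$$

Let $\Sigma_e$ be the sum of all the $X_s$ and $X'$ on the path to $e$. If $e$ is covered, induction along the path gives
$$T_n(e)\ge nP(e)(1-\varepsilon)^hW_e-\Sigma_e .$$
Since $(1+T_n(e))(1+\Sigma_e)\ge T_n(e)+\Sigma_e$, we obtain $\rho_e\le(1+\Sigma_e)(1-\varepsilon)^{-h}/W_e$.

The probability that the probe reaches $s$ depends only on transitions above $s$, which are independent of $X_s$. Hence $\langle1+\Sigma\rangle_{h,2q}\le C(h+1)$, and the Cauchy–Schwarz inequality finishes the proof. □

## C Convergence of BATS in Monte-Carlo Tree Search

*Proof of Lemma 1.* Let $\theta'$ be a posterior draw, independent of $\theta$ given the data. Let $\theta^{(e)}$ be $\theta$ with $\theta_e$ replaced by $\theta'_e$. For $e$ at depth $h<H$, put
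$$\varphi_e(r,s')=r+\gamma V^H(s')\in[0,v].$$
Neither $\varphi_e$ nor $P(e)$ depends on $\theta_e$. Let $\eta_e$ be the difference between the means of $\varphi_e$ under $\theta_e$ and under $\theta'_e$. Evaluating the policy $\pi^H(\theta)$ in the environment $\theta^{(e)}$ gives
$$V^H(x;\theta)-V^H(x;\theta^{(e)})\le\gamma^hP(e)\mathbf 1_{\pi^H}(e)|\eta_e|.\tag{5}$$

Suppose $y=nP(e)>0$. Let $S_m$ be the sum of $\varphi_e$ over the first $m$ outcomes of $e$, centered under $\theta_e$. With $T=T_n(e)$, put
$$Z_e=v+\frac{|S_T|}{\sqrt y+T/\sqrt y}.$$
Given $\theta$, Hoeffding's lemma makes $\exp(\beta S_m-\beta^2v^2m/8)$ a supermartingale. Taking $\beta=\pm8z/(v^2\sqrt y)$ in the maximal inequality gives
$$\mathbb P(Z_e>v+z\mid\theta)\le2\exp(-8z^2/v^2).$$

The variable $Z_e$ is a function of $\theta$ and the data. Let $Z'_e$ be the same function of $\theta^{(e)}$ and the data. These two pairs have the same law and the same $P(e)$, so $\langle Z+Z'\rangle_{h,4q}\le C$. Comparing both means with the sample mean of $\varphi_e$ gives
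$$\sqrt{nP(e)}\,|\eta_e|\le(Z_e+Z'_e)(1+2\rho_e).$$
This also holds for $T=0$, because then $|\eta_e|\le v$ and $\rho_e=y$.

Apply Lemma 3 to $V^H(x)$ under the product posterior, with exponent $2q$, and then average over the data. By inequality (5), the sum $S$ of that lemma satisfies
$$nS\le\sum_{h<H}\gamma^{2h}\sum_{e\in\pi^H,\ \text{depth }h}P(e)(Z_e+Z'_e)^2(1+2\rho_e)^2 .$$
Inequality (3) and Cauchy–Schwarz bound $\|nS\|_q$ as claimed. □

Forced moves alone already make the Thompson draws accurate at a slow rate. Put $\delta_t=2v\gamma^{\sqrt{\log t}}$ for real $t\ge1$.

**Lemma 5.** *Let $t_s$ be the last local time $t$ at which a Thompson draw at $s$ differs from the corresponding $Q^\star(s,a)$ by more than $\delta_{\sqrt t}$. Set $t_s=0$ if there is none. Then $\|t_s\|_q\le C$ for every $q$, uniformly in $s$.*

*Proof.* Start BATS at an edge and run $m$ trajectories. By bound (2), Lemma 4 covers every edge with $w_s=1/(K\ell_m)$, $X_s=1$ and $\varepsilon=1/2$. Thus
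$$\langle\rho\rangle_{h,q}\le C(h+1)(2K\ell_m)^{h+1}.$$
Take $H=\lceil\sqrt{\log m}\,\rceil$. Then $(C\ell_m)^{H}=m^{o(1)}$, so Lemma 1 gives
$$\|V^H-\mathbb E[V^H\mid\text{data}]\|_{2q}\le Cm^{-1/3}\qquad\text{for every }q.$$
The same bound holds with $\theta$ replaced by a posterior draw. Also $0\le V^\star-V^H\le\delta_m/2$ and $\delta_m=m^{-o(1)}$. By Markov's inequality, a posterior draw of the value errs by more than $\delta_m$ with probability at most $C_km^{-k}$, for every $k$.

For $t$ larger than a constant, every action has been played $m\ge\sqrt t$ times before visit $t$. A union bound over the actions and over $m$ bounds the probability of an inaccurate draw at visit $t$ by $C_kt^{-k}$, for every $k$. Summing over $t$ proves the claim. □

*Proof of Lemma 2.* Let $\Delta_s$ be the gap between the two largest action values at $s$, which is almost surely positive. Let $\tau_s$ be the least positive integer with $2\delta_{\sqrt{\tau_s}}<\Delta_s$. Then
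$$\ell_{4\tau_s}\le C\log^2(4v/\Delta_s).$$
After time $\max(t_s,\tau_s)$, every unforced visit plays the optimal action. The number of its plays in the first $t$ visits is therefore at least
$$t-t/\ell_t-t_s-\tau_s\ \ge\ (1-\varepsilon)t-C-t_s-\tau_s.\tag{6}$$

Fix a small $\Delta_0>0$ and set
$$w_s=\begin{cases}1-\varepsilon,&\Delta_s>\Delta_0,\\ 1/(K\ell_{4\tau_s}),&\Delta_s\le\Delta_0.\end{cases}$$
Every edge of $\pi^\star$ is then covered, with $X_s=t_s+C(\varepsilon,\Delta_0)$. In the first case this follows from (6). In the second case, use (2) for $t\le4\tau_s$. For $t>4\tau_s$, use (6) together with $w_s\le1/2\le3/4-\varepsilon$. Lemma 5 bounds the moments of $X_s$.

It remains to bound $\langle1/W\rangle_{h,2q}$. Let $s_i$ be the probe's state at depth $i$. Condition on the probe, on all transition laws, and on all reward laws deeper than $i$. The action values at $s_i$ are then independent with densities at most $L$. Hence $\Delta_{s_i}$ has conditional density at most $K^2L$, and the conditional mean of $w_{s_i}^{-2q}$ is at most
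$$(1-\varepsilon)^{-2q}+C\int_0^{\Delta_0}\log^{4q}(4v/y)\,dy\ \le\ (1-\varepsilon)^{-4q},$$
provided $\Delta_0$ is small enough.

The factors $w_{s_j}$ with $j>i$ are fixed by this conditioning. Integrating out the levels from the top down gives $\langle1/W\rangle_{h,2q}\le(1-\varepsilon)^{-2(h+1)}$. Lemma 4 concludes the proof. □

*Proof of the finite-$n$ bound of Theorem 1.* Take $q$ large and $\varepsilon$ small, so that $\gamma^2K^{1/q}(1-\varepsilon)^{-6}<1$. By Lemma 2, the series of Lemma 1 with $H=\infty$ is bounded uniformly in $n$. Lower moments follow from higher ones. □

For the constants we construct an auxiliary estimator, which is used only in the analysis.

**Lemma 6.** *Start BATS at a node $x$.*

*(i) The empirical standard deviation of the returns converges almost surely to $\sigma(x)$.*

*(ii) There are estimators $\overline V_n$, computed from the first $n$ trajectories, with the following property. The bounded-Lipschitz distance between $\mathcal N(0,\sigma(x)^2)$ and the law of $\sqrt n(\overline V_n-V^\star(x))$ given $\theta$ tends to zero in expectation.*

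*Proof.* By (6) and the law of large numbers, $T_n(y)/n\to P(y)\mathbf 1_{\pi^\star}(y)$ almost surely for every node $y$. For fixed $H$, all but $o(n)$ trajectories therefore follow $\pi^\star$ for $H$ steps.

(i) From the point where a trajectory first stops or leaves $\pi^\star$, replace it by a fresh optimal continuation. Given $\theta$, the modified returns are independent copies of the optimal return. All but $o(n)$ of them lie within $v\gamma^H$ of the observed returns. Since $H$ is arbitrary, (i) follows.

(ii) Fix $H$. Let $\widehat P(y)$ be the probability of reaching $y$ under the most played actions and the empirical transition frequencies. Use arbitrary conventions at unplayed edges. Let $\bar r_e$ and $\bar\zeta_e$ denote sample means at $e$, and let $\widehat V(s)$ be the current posterior mean. Define
$$\overline V_{n,H}=\sum_{e:\,h<H}\gamma^h\widehat P(e)\bar r_e+\gamma^H\sum_{s\text{ at depth }H}\widehat P(s)\widehat V(s).$$
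These sums are finite. Almost surely $\widehat P\to P\mathbf 1_{\pi^\star}$ on their nodes, and eventually $\widehat P$ vanishes wherever the limit does. Telescoping then gives
$$\overline V_{n,H}-V^\star(x)=\sum_{e:\,h<H}\gamma^h\widehat P(e)\bar\zeta_e+J,\qquad J=\gamma^H\sum_s\widehat P(s)\big(\widehat V(s)-V^\star(s)\big).$$

Given $\theta$, Kolmogorov's maximal inequality lets us replace each $T_n(e)$ by $\lfloor nP(e)\rfloor$ in the first sum, at a cost of $o_{\mathbb P}(n^{-1/2})$. The outcome sequences are independent. So $\sqrt n$ times that sum converges in law to $\mathcal N(0,\sigma_H^2)$, for almost every $\theta$.

Given the data, the terms of $J$ are independent and centered. Let $U_s(m)$ be the supremum of the posterior variance of $V^\star(s)$ over local times at least $m$. Each such variance is at most the conditional mean of $(V^\star(s)-\widehat V_m(s))^2$. Doob's inequality and the finite-$n$ bound thus give $\|U_s(m)\|_q\le C/m$ for $q\ge2$. With probability tending to one,
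$$n\,\mathbb E[J^2\mid\text{data}]\le4\gamma^{2H}\sum_{s\in\pi^\star,\ \text{depth }H}P(s)\cdot nP(s)\,U_s\big(\lceil nP(s)/2\rceil\big).$$
The weight $P(s)$ is independent of the process $U_s$. By (3), the right side has mean at most $C\gamma^{2H}K^{H/q}$, which is at most $C\gamma^H$ for large $q$. Conditional Jensen's inequality gives
$$\limsup_n\mathbb E\min(1,nJ^2)\le C\gamma^H.$$

Together with (4), this bounds the upper limit of the expected distance for $\overline V_{n,H}$ by $C\gamma^{H/2}$. Letting $H$ grow slowly enough with $n$ proves (ii). □

*Proof of the asymptotic bound of Theorem 1.* Fix $A>0$ and project $\overline V_n$ onto the interval $\widehat V_n\pm A/\sqrt n$. If $V^\star$ lies in this interval, the projection errs by at most $\min(|\overline V_n-V^\star|,2A/\sqrt n)$. Otherwise it errs by at most $2|\widehat V_n-V^\star|$. The posterior mean minimizes the mean squared error, so the fourth-moment bound gives
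$$n\,\mathbb E(\widehat V_n-V^\star)^2\le\mathbb E\min\{n(\overline V_n-V^\star)^2,4A^2\}+C/A^2 .$$
Apply Lemma 6 and let $A\to\infty$. □

## D Simple Regret of Top-two BATS

*Proof of Theorem 2.* We call a root edge, together with all variables attached to its subtree, an *arm*. The arms are independent. Fix $a<b$ and put $D=Q_a-Q_b$. If $Y\ge0$ is a function of a single arm, then one of $Q_a,Q_b$ is independent of both $Y$ and the other. Integrating out this value gives
$$\mathbb E\big[|D|\mathbf 1\{|D|\le Y\}\big]\le L\,\mathbb EY^2 .\tag{7}$$

**Finite-$n$ bound** If $m_0=0$, the bound follows from $R_n\le v$. Otherwise, let $\xi_c^\star$ be the supremum of $|\widehat V_m(s_0,c)-Q_c|$ over $m_0\le m\le n$. Theorem 1 and Doob's inequality give $\mathbb E(\xi_c^\star)^2\le C/m_0$. If the best and the recommended action form the pair $\{a,b\}$, the loss is $|D|$, and $|D|\le2\max(\xi_a^\star,\xi_b^\star)$. Apply (7) and sum over the pairs.

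**A comparison rule** Partition $[0,v]$ into finitely many intervals, called cells. Choose them so that no interior endpoint is an atom of any $\sigma_c$, and so that $\lambda$ varies by at most $\kappa/(2K)$ on each product of two cells. Put $\lambda_{IJ}=\sup_{I\times J}\lambda$.

Suppose $a,b$ enter the second stage with $\widehat\sigma_a\in I$ and $\widehat\sigma_b\in J$. For large $n$, they receive in total at least $\lceil n\lambda_{IJ}\rceil$ and $\lceil n\lambda_{JI}\rceil$ trajectories. Let $\overline Q_a,\overline Q_b$ be the estimators of Lemma 6 at these local times. They are defined by arms $a,b$ alone, whether or not this pair is selected.

Fix $A>0$ and put $\varepsilon=A/\sqrt n$. The comparison rule picks the first-stage leader if it leads by more than $\varepsilon$. Otherwise it picks the second-stage action with the larger $\overline Q$. Our recommendation maximizes the posterior mean, so its regret is at most that of this rule.

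**Negligible cases** Let $\xi_c$ be the absolute first-stage error of arm $c$. Consider the event that the best action and the rule's choice form the pair $\{a,b\}$. On this event the loss is $|D|\le\xi_a+\xi_b+\varepsilon$. We remove three cases.

1. Suppose $|D|>2\varepsilon$. Then $|D|\le4\xi_c\mathbf 1\{\xi_c>\varepsilon/2\}$ for some $c\in\{a,b\}$. By (7) and the fourth-moment bound, this case contributes at most $C/(\kappa^2A^2n)$.
2. Suppose $|D|\le2\varepsilon$ and $\xi_c>\varepsilon/2$ for some $c$. Inequality (7) with $Y=2\varepsilon\mathbf 1\{\xi_c>\varepsilon/2\}$ gives the same bound.
3. Suppose $|D|\le2\varepsilon$ and $|Q_c-Q_b|\le4\varepsilon$ for a third action $c$. By the density bounds, this case contributes $O(\varepsilon^3)=o(1/n)$.

In the remaining case, $|D|\le2\varepsilon$, every $\xi_c$ is at most $\varepsilon/2$, and every other $Q_c$ is below $Q_b-4\varepsilon$. The pair $a,b$ is then selected, and a lead of more than $\varepsilon$ identifies the better action. A loss therefore requires the event $\mathcal E_n=\{D(\overline Q_a-\overline Q_b)\le0\}$. Multiplied by $n$, this case contributes at most
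$$\int_{-2A}^{2A}|y|\ \mu^{ab}_{y/\sqrt n}[\mathbf 1_{\mathcal E_n}]\,dy .\tag{8}$$

**The limit** If $Y\ge0$ depends on only one of the two arms, then $\mu_t^{ab}[Y]\le L\,\mathbb EY$ for every $t$. Both conclusions of Lemma 6 therefore hold in $\mu_t^{ab}$-measure, uniformly in $t$. In particular, we may replace the cells of $\widehat\sigma_a,\widehat\sigma_b$ by the cells $I,J$ of $\sigma_a,\sigma_b$.

After this replacement, the two errors $\sqrt n(\overline Q_c-Q_c)$ are independent given $\theta$. Their difference is asymptotically centered normal, with variance
$$\frac{\sigma_a^2}{\lambda_{IJ}}+\frac{\sigma_b^2}{\lambda_{JI}}\le\omega^2:=\frac{(\sigma_a+\sigma_b+2\kappa)^2}{1-\kappa}.$$
Approximate the indicator of a half-line from above by Lipschitz functions. Since $\omega\ge2\kappa$, we get, for each $y\ne0$,
$$\mu^{ab}_{y/\sqrt n}[\mathbf 1_{\mathcal E_n}]\le\mu^{ab}_{y/\sqrt n}[\Phi(-|y|/\omega)]+o(1).$$

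For continuous $g$, we have $\mu_t^{ab}[g(\sigma_a,\sigma_b)]\to\mu_0^{ab}[g(\sigma_a,\sigma_b)]$ as $t\to0$. For products $g_1(\sigma_a)g_2(\sigma_b)$, this is the continuity of translations in $L^1$. The general case follows by uniform approximation, since the total masses are at most $L$.

Finally, $\int_{\mathbb R}|y|\Phi(-|y|/\omega)\,dy=\omega^2/2$. So the upper limit of (8) is at most $\mu_0^{ab}[\omega^2]/2$. Summing over the pairs and letting $A\to\infty$ gives $\limsup nR_n\le\Lambda+C\kappa$. □

*Proof of Remark 2.* One rounding moves a value by at most $v/N$, and a backup contracts earlier errors by $\gamma$. Each stored law can therefore be coupled to the exact posterior within $v^2/N\le v^2/\sqrt n$. For $t\le n$ this is at most $C\delta_{\sqrt t}$. Restrict Lemma 5 to $t\le n$ and multiply its threshold by a constant. The proof of Lemma 2 then goes through with different constants, and Lemma 1 does not depend on how actions are selected. The reported means have an extra error of at most $v^2/\sqrt n$, which both finite-$n$ bounds absorb. □

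## E Lower Bounds

*Proof of Theorem 3.* Fix $H\ge1$. Condition on all parameters at depth $H$ or more, and reveal them to the planner. The remaining parameter $\vartheta$ has a smooth positive density $\psi$ on a product of open simplices.

Let $O$ be the set of $\vartheta$ for which each state at depths $1,\dots,H-1$ has a unique optimal action. It is open and has full measure, and each $Q_c$ is smooth on it. Let $E_c$ be the set of edges of depth less than $H$ used by playing $c$ and then $\pi^\star$. Let $\varsigma_c$ be the quantity $\sigma_H$ of (4) for the root edge $c$. It is positive because the root reward is not deterministic.

Define a vector field $g_c$ on $O$ by
$$\dot\nu_e(r)=\gamma^h\nu_e(r)(r-r_e),\qquad\dot p_e(s')=\gamma^{h+1}p_e(s')\Big(V^\star(s')-\sum_{s''}p_e(s'')V^\star(s'')\Big)$$
for $e\in E_c$, and by zero on the other edges. The derivative of $Q_c$ along $g_c$ is $\varsigma_c^2$. The score of an outcome of $e\in E_c$ in this direction is $\gamma^h\zeta_e$.

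However it is controlled, a trajectory plays $e$ with probability at most $P(e)$. Its Fisher information along $g_c$ is therefore at most $\varsigma_c^2$, with equality if it follows $E_c$.

**Mean squared error** We use the van Trees argument (10). Let $\chi$ be smooth with values in $[0,1]$, and compactly supported in the part of $O$ where the best root action $c$ is unique. Let $\mathcal L$ be the likelihood of the data, and put
$$Z=\frac{\operatorname{div}(\psi\mathcal L\chi g_c)}{\psi\mathcal L}.$$
Integration by parts gives $\mathbb E[(\widehat V_n-V^\star(s_0))Z]=\mathbb E[\chi\varsigma_c^2]$. Scores are centered, so $\mathbb EZ^2\le C_\chi+n\,\mathbb E[\chi\varsigma_c^2]$ with $C_\chi$ independent of $n$. By Cauchy–Schwarz,
$$\liminf_n n\,\mathbb E(\widehat V_n-V^\star(s_0))^2\ge\mathbb E[\chi\varsigma_c^2].$$
Let $\chi\uparrow1$, average over the deep parameters by Fatou's lemma, and let $H\to\infty$.

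**A testing bound** Fix $a<b$ and put $D=Q_a-Q_b$. The set
$$\Gamma=\{\vartheta\in O:\ Q_a=Q_b>Q_c\text{ for all other }c\}$$
is a smooth hypersurface. For $z\in\Gamma$, let $\vartheta_t=z+t\,(g_a/\varsigma_a-g_b/\varsigma_b)(z)$. Then
$$D(\vartheta_t)=(\varsigma_a+\varsigma_b)t+O(t^2).$$

We test $\vartheta_t$ against $\vartheta_{-t}$ for $t=y/\sqrt n$ with $y>0$, and we enlarge the data as follows. Once a trajectory's root action is chosen, put $c=b$ if that action is $b$, and $c=a$ otherwise. Reveal a complete path sampled along $E_c$, with $E_c$ fixed at $z$. The actual trajectory uses these outcomes for as long as it plays the edges of this path. After leaving the path it meets no edge of $E_a\cup E_b$, so the laws of its other outcomes do not depend on $t$.

Each revealed path adds $2tY+O(t^3)$ to the log-likelihood ratio. Here $Y=\pm\sum_e\gamma^h\zeta_e/\varsigma_c$ is bounded, with conditional mean $0$ and variance $1$ at $z$. Under $\vartheta_t$, the increment is thus of size $O(t)$, with conditional mean $2t^2+O(t^3)$ and conditional variance $4t^2+O(t^3)$. These estimates do not depend on the planner's choices.

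By the martingale central limit theorem (11), the log-likelihood ratio $G_n$ converges in law to $\mathcal N(2y^2,4y^2)$. Consequently,
$$\mathbb P_{\vartheta_t}(\widehat a_n\ne a)+\mathbb P_{\vartheta_{-t}}(\widehat a_n\ne b)\ge\mathbb E_{\vartheta_t}\min\{1,\exp(-G_n)\}\longrightarrow2\Phi(-y).\tag{9}$$

**Integration over ties** Let $m_{ab}$ be the surface measure on $\Gamma$ weighted by $\psi/|\nabla D|$. For $z$ in a compact subset of $\Gamma$ and small $|t|$, the map $(z,t)\mapsto\vartheta_t$ is injective, because its direction is transversal to $\Gamma$. In these coordinates the prior is
$$(1+O(t))(\varsigma_a+\varsigma_b)\,m_{ab}(dz)\,dt.$$
On the image, $a$ and $b$ are the two best actions. So the images for different pairs are disjoint, and any wrong recommendation costs at least $|D|$.

Substitute $t=y/\sqrt n$, apply (9) and Fatou's lemma, and exhaust each $\Gamma$ by compact sets. Since $\int_0^\infty2y\Phi(-y)\,dy=1/2$, the conditional regret satisfies
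$$\liminf_n nR_n\ge\frac12\sum_{a<b}\int(\varsigma_a+\varsigma_b)^2\,dm_{ab}.$$

To identify this integral, replace one coordinate of the root reward law of $a$ by $Q_a$, and do the same for $b$. This change of variables has constant Jacobian, since $Q_a$ minus the mean root reward does not depend on that law. In the new coordinates, $m_{ab}$ is the prior density restricted to $Q_a=Q_b>\max_{c\ne a,b}Q_c$. Its average over the deep parameters is therefore $\mu_0^{ab}$. Fatou's lemma and monotone convergence as $H\to\infty$ give $\liminf nR_n\ge\Lambda$.

The last statement of the theorem follows from Theorem 1 and from Theorem 2 with $\kappa\to0$. □

*Proof of Theorem 4.* We use priors with matching moments, as in (16). Put $\varepsilon=(1-\gamma)/4$, and let $H\ge2$ be the least integer with $B^{Hk}\ge4n^{k+1}$.

**The priors** Under prior 0, $r_e$ is uniform on $[1-\varepsilon,1]$ for action 1 at depths $1,\dots,H-1$. On every other edge it is uniform on $[0,\varepsilon]$.

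Prior 1 differs only on the edges of depth $H$ below root action 1. There, $r_e/\varepsilon$ has density $1+\eta\phi$. The function $\phi$ is the Legendre polynomial of degree $k+1$ on $[0,1]$, with $|\phi|\le1$, and the sign $\eta\in\{-1,1\}$ is chosen below. Properties (i) and (ii) hold.

At a modified state, each action value has distribution function $F+\eta G$, where $F$ corresponds to prior 0. The function $G$ is not zero. Indeed, it is the distribution function of a convolution of two nonzero compactly supported signed measures, whose Fourier transforms are entire. The mean value of the state is
$$\int_0^v\big[1-(F+\eta G)^2\big].$$
Averaged over $\eta=\pm1$, this is smaller than under prior 0 by $\int G^2>0$. Choose $\eta$ so that the mean decreases by some $c_0>0$. This number does not depend on $H$. Put $\delta=c_0\gamma^H$.

**The root gap** The values of two states at the same depth differ by at most $\varepsilon v=1/4$. Action 1 is therefore optimal at depths $1,\dots,H-1$. Under prior $i\in\{0,1\}$ it follows that
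$$Q_1-Q_2=D_0-i\delta+Z_i .$$
Here $D_0$ depends only on the parameters above depth $H$ and has the same law under both priors. The variable $Z_i$ is independent of these parameters, is centered, and has variance at most $2v^2\gamma^{2H}B^{-H}$. In particular, $\mathbb P(|Z_i|>\delta/6)\to0$.

The variable $D_0$ is a sum of independent centered uniform variables. Its density is symmetric, unimodal, at most $1/\varepsilon$, and supported in $[-1/4,1/4]$. Once $\delta\le\varepsilon/4$, the interval $[\delta,1/4]$ has mass at least $1/4$, so the density is at least $1$ on $[0,\delta]$. Thus $D_0\in[\delta/3,2\delta/3]$ with probability at least $\delta/3$.

On this event, if $|Z_i|\le\delta/6$, action 1 is better under prior 0 and action 2 is better under prior 1. In both cases the gap is at least $\delta/6$.

**Indistinguishability** Fix the parameters above depth $H$. By (ii), the first $k$ rewards of each edge at depth $H$ have the same joint law under both priors. They are independent across these edges and independent of all other outcomes. The two runs of the planner can therefore be coupled until some edge at depth $H$ is played $k+1$ times.

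Draw in advance $H$ uniform successor indices for each trajectory. The coupling fails only if $k+1$ trajectories have the same indices, which has probability at most $n^{k+1}B^{-Hk}\le1/4$. The regrets under the two priors thus sum to at least
$$\frac\delta3\cdot\frac\delta6\cdot\Big(\frac34-o(1)\Big).$$
Since $\delta^2=c_0^2B^{-2\alpha H}\ge c\,n^{-2\alpha(1+1/k)}$, property (iii) follows. □

## F Limitations

**The prior** The upper bounds are averages over a correctly specified prior with independent edges. They do not cover repeated states that share parameters. Theorem 4 uses priors that vary across the tree and depend on $n$. It does not exclude learning an unknown prior that is common to all edges. It also does not apply to planners supplied with a critic that already reflects the full prior.

**Constants** The asymptotic constant $\Lambda$ is at most $KL/(4(1-\gamma)^2)$. The finite-$n$ constant produced by our proof grows much faster as $\gamma\to1$.

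**Computation** We count trajectories. We do not bound the cost of evaluating the backup (1) or the prior value laws, and we report no experiments.

**Exploration** The proofs need the forced moves, and they use Thompson sampling only through Lemma 5. We make no claim about Thompson sampling without forced moves.
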